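# Dimensional Collapse of the Reaction to a Hard Nonnegativity Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel machine required to be nonnegative at every input is represented by its examples and by a measure, the *reaction* of the constraint. We determine when this measure is lower-dimensional. For the Matérn kernel of smoothness $\nu$ on $\mathbb R^d$, $d\ge2$, the answer is periodic in $\nu$. With $\theta=(\nu+d/2)\bmod 2$, the reaction has dimension less than $d$ for all training sets if and only if $\theta\le1$. For $1/2<\theta\le1$, a nonzero solution with $m$ examples touches the constraint on a set whose $(d-1)$-dimensional measure is $O(m^{1/d})$ per unit cube. Enforcing the constraint at $N$ suitable points then recovers the solution, in the norm of the kernel, up to $O(N^{-1/2-\nu/(d-1)})$. This order is optimal, whereas for $\theta>1$ the optimal order is $N^{-1/2-\nu/d}$. The main tool is a strong maximum principle for operators of arbitrarily high order. Three case studies give the extremal examples and an extension to systems of linear inequalities, including logic rules.

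## 1 Introduction

Prior knowledge often takes the form of an inequality that holds at every input. Densities and intensities are nonnegative, quantile curves are ordered, and the conclusion of a logic rule is at least as true as its premise. Each of these statements imposes a continuum of constraints, so the classic representer theorem does not apply.

Gnecco, Gori, Melacci, and Sanguineti [13] represent the solution of such problems as the convolution of a kernel with the *reactions* of the constraints. For supervised examples, softened box constraints, and linear equalities, they obtain a *dimensional collapse* that brings learning back to a kernel machine. They single out the hard constraint $f\ge0$ on $\mathbb R^d$ as a further case of interest, but do not analyze it. Here the place where the constraint reacts is itself unknown. How large can it be, and how many support constraints are needed to stand in for it?

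This paper studies these questions for the Matérn kernels. Let $D^*$ be the infimum of the numbers $D$ such that, for every training set, $N$ well-chosen point-wise constraints reproduce the solution up to $O(N^{-1/2-\nu/D})$. Table 1 summarizes the results. They decide in every case whether $D^*<d$, and they give $D^*$ exactly unless $0\le\theta<1/2$. No regularity or nondegeneracy of the solution is assumed.

**Table 1** The reaction to $f\ge0$ as a function of $\theta=(\nu+d/2)\bmod2$.

| range | dimension of the reaction | $D^*$ | examples $(d,\nu)$ |
|---|---|---|---|
| $\theta=0$ | $<d$, and $\le1$ if $d=2$ | $d-1\le D^*<d$ | $(2,1)$, $(3,\frac12)$ |
| $0<\theta<\frac12$ | $\le d-2\theta$ | $d-1\le D^*\le d-2\theta$ | $(2,\frac54)$ |
| $\frac12\le\theta\le1$ | $\le d-1$, attained | $d-1$ | $(2,\frac32)$, $(2,2)$, $(3,\frac32)$ |
| $1<\theta<2$ | $d$ is attained | $d$ | $(2,\frac12)$, $(2,\frac52)$, $(4,\frac32)$ |

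Representations by a measure on the zero set go back to the theory of positive splines [18]. Recent methods obtain a finite problem by tightening the constraint [4], discretizing it [14], or changing the model [16]. Positive quadrature, applied to an arbitrary reaction, gives the order $N^{-1/2-\nu/d}$ (see [6, 17]), that is, $D^*\le d$.

In analytic terms, we study a higher-order obstacle problem. Its theory concerns the regularity of solutions [9, 10, 12] and of free boundaries under additional assumptions such as flatness [2]. Singularity of a measure-valued Laplacian on level sets is also known [3], but gives no bound on dimension. To our knowledge, neither the dimension bounds nor the improved rates in Table 1 were available. They show in particular that for $\theta\le1$ the Lagrange multiplier is never a nonzero function. Thus theories based on functional multipliers, such as [13, Theorem 2] and [7], do not describe this constraint where it reacts.

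Section 2 states the maximum principle and the representer theorem. Section 3 derives the number of support constraints. Section 4 contains the case studies, and Section 5 lists what remains open. Three appendices collect the analytic estimates.

## 2 Learning under Nonnegativity and Its Representer Theorems

Throughout, $d\ge2$, $\nu>0$, and
$$s:=\nu+d/2=2l+\theta,\qquad l\in\{0,1,2,\dots\},\quad 0\le\theta<2 .$$
Since $s>1$, the condition $\theta\le1$ implies $s\ge2$. We write $B_r:=B(0,r)$ and $\|f\|_\sigma:=\|(1-\Delta)^{\sigma/2}f\|_{L^2}$. The letters $c,C$ denote positive constants that may change from line to line.

The ambient space is $\mathscr F:=H^s(\mathbb R^d)$ with norm $\|\cdot\|:=\|\cdot\|_s$. Its reproducing kernel is the Green's function of $L:=(1-\Delta)^s$, namely the Matérn kernel
$$g(x)=\frac1{\Gamma(s)}\int_0^\infty e^{-t}p_t(x)\,t^{s-1}dt,\qquad p_t(x):=(4\pi t)^{-d/2}e^{-|x|^2/4t}.\tag{1}$$
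It satisfies $0<g(x)\le Ce^{-|x|/2}$. For integer $s$, $L$ is one of the rotationally symmetric differential operators of [13].

Given distinct examples $x_1,\dots,x_m$ and a convex loss $V:\mathbb R^m\to\mathbb R$, let $f^o$ be the minimizer of
$$J(f):=\tfrac12\|f\|^2+V(f(x_1),\dots,f(x_m))$$
over the nonnegative functions in $\mathscr F$. Put $Z:=\{f^o=0\}$.

**Proposition 1.** *There are $\alpha=\sum_\kappa\alpha_\kappa\delta_{x_\kappa}$ and a measure $\mu\ge0$ supported in $Z$, the reaction, such that $f^o=g*(\alpha+\mu)$. The unit cube centered at $x$ has $\mu$-measure $O(e^{-|x|/2})$, and*
$$J(f)\ge J(f^o)+\int(f-f^o)\,d\mu+\tfrac12\|f-f^o\|^2\qquad(f\in\mathscr F).\tag{2}$$
*Conversely, for every finitely supported $\alpha$, the projection of $g*\alpha$ onto the nonnegative functions is the solution for some training set with quadratic loss.*

*Proof.* By convex optimality, $V$ has a subgradient $-\alpha$ at the solution such that $\mu:=Lf^o-\alpha$ satisfies $\langle\mu,f-f^o\rangle\ge0$ for all $f\ge0$. Hence $\mu$ is a nonnegative measure that vanishes off $Z$. For $x\in Z$ and a smooth cutoff $0\le\chi\le1$,
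$$\int\chi\,g(x-\cdot)\,d\mu\le\langle\mu,g(x-\cdot)\rangle=-g*\alpha(x)\le Ce^{-|x|/2}.$$
This gives the decay, and (2) is the subgradient inequality. For the converse, let $f$ be the projection, and take $V=\frac12\sum_\kappa(\,\cdot-y_\kappa)^2$ with $y_\kappa=f(x_\kappa)+\alpha_\kappa$. □

### 2.1 A Strong Maximum Principle of Higher Order

For $\varepsilon,\sigma>0$, the operator $(\varepsilon-\Delta)^\sigma$ is convolution with a distribution which, away from the origin, equals
$$\frac1{\Gamma(-\sigma)}\int_0^\infty e^{-\varepsilon t}p_t(y)\,t^{-1-\sigma}dt=O(|y|^{-d-2\sigma}).\tag{3}$$
For $\sigma=s$ this kernel is negative if $0<\theta<1$, zero if $\theta\in\{0,1\}$, and positive if $\theta>1$. This alternation is used in [1] to disprove maximum principles. We use it in the other direction.

A nonnegative superharmonic function with a zero vanishes identically. At higher order zeros do occur, but the next theorem bounds them independently of the function. For $0<r\le1$ define
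$$\Omega(r):=\begin{cases}r^{1-d},&1/2<\theta\le1,\\ r^{1-d}\log(2/r),&\theta=1/2,\\ r^{2\theta-d},&0<\theta<1/2.\end{cases}$$

**Theorem 1.** (ZEROS OF NONNEGATIVE SUPERSOLUTIONS). *Let $0<\theta\le1$ and $0<R\le1$. Let $u\ge0$ be bounded and continuous on $\mathbb R^d$, with $Lu\ge0$ in $B(x,20R)$. Then either $u=0$ on $B(x,5R)$, or, for every $0<r\le1$, the zeros of $u$ in $B(x,R)$ can be covered by $C\Omega(r)$ balls of radius $rR$. The constant depends only on $d$ and $s$.*

*Proof.* Exclude the first alternative. After translation, dilation, and multiplication by a constant, $u$ is *normalized*, which means
$$u\ge0,\qquad\int_{B_5}u=1,\qquad L_\varepsilon u\ge0\ \text{ in }B_{20},$$
where $L_\varepsilon:=(\varepsilon-\Delta)^s$ for some $0<\varepsilon\le1$. Let $u_\rho$ denote the standard mollification of $u$ at radius $\rho\le1$. Lemmas 1 and 3 in Appendix 1 give an exponent $\gamma>0$ and the estimates
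$$\|u\|_{C^\gamma(B_3)}\le C,\qquad\sum_{j=1}^{4l+1}\|\nabla^ju_\rho\|_{L^1(B_2)}\le C\rho^{d-1}\Omega(\rho),\tag{4}$$
$$\max_{0\le j\le4l}|\nabla^ju_\rho|\ge c\quad\text{everywhere in }B_2.\tag{5}$$
By Lemma 4, these imply
$$\big|\{y\in B_2:|\nabla u_\rho(y)|>Mu_\rho(y)\}\big|\le C\rho^{d-1}\Omega(\rho)/M\qquad(M>0).\tag{6}$$

We show that every zero contributes to this set. Suppose first that a normalized $u$ vanishes at the origin. Estimate (5) with $\rho=1/2$ gives $\int_{B_{1/2}}u\ge c$, so $u(y)\ge c_1$ at some $y\in B_{1/2}$. By (4) there is $\delta=\delta(d,s)\in(0,1]$ with $|u_\delta-u|\le c_1/3$ on $B_1$. Hence $|\nabla u_\delta|\ge c_1/3$ somewhere on the segment from $0$ to $y$. Both $u_\delta$ and $\nabla^2u_\delta$ are bounded by $C$ on $B_1$. Therefore $|\nabla u_\delta|>cu_\delta$ on a subset of $B_1$ of volume at least $c$.

Now let $z\in B_1$ be any zero and let $r\le1/2$. By (5), $u$ does not vanish identically near $z$, so a multiple of $u(z+r\,\cdot)$ is normalized. Thus $|\nabla u_{\delta r}|>(c/r)u_{\delta r}$ on a subset of $B(z,r)$ of volume at least $cr^d$. By (6), at most $C\Omega(r)$ such balls can be pairwise disjoint. This gives the covering. The case $r>1/2$ is trivial. □

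### 2.2 The Dimension of the Reaction

For an integer $b\ge2$, let $\mathscr Q_b$ be the family of half-open $b$-adic cubes $Q$ of side $\ell(Q)\le1$. Give each cube the *weight*
$$W(Q):=\mu(Q)\,\ell(Q)^\nu .$$
If $f^o\equiv0$, then $\mu=-\alpha$ is finitely supported, so we set this case aside.

**Theorem 2.** (REPRESENTER THEOREM FOR HARD NONNEGATIVITY). *Suppose that $f^o\not\equiv0$.*

*(i) Let $0<\theta\le1$. For every unit cube $Q$ and $0<r\le1$, the set $Z\cap Q$ can be covered by $Cm\,\Omega(r)$ balls of radius $rm^{-1/d}$, with $C=C(d,s)$. In particular, for $\theta>1/2$,*
$$\mathscr H^{d-1}(Z\cap Q)\le Cm^{1/d}.$$

*(ii) Let $\theta=0$. There are $D\in(0,d)$ and $b\ge2$, depending only on $d$ and $s$, such that*
$$\sum_{Q\in\mathscr Q_b}W(Q)^{D/(D+\nu)}<\infty.\tag{7}$$
*The reaction is carried by a set of Hausdorff dimension at most $D$. If $d=2$, it is carried by a set of dimension at most $1$.*

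*Proof.* (i) The complement of the examples is connected, and $Lf^o\ge0$ there. By Theorem 1 the interior of $Z$ is relatively closed in this complement, hence empty. So the second alternative of Theorem 1 always applies.

Put $\rho=rm^{-1/d}$. For dyadic $\ell\in[\rho,1]$, consider the points of $Q$ whose distance from the examples lies in $[20\ell,40\ell)$, or is at least $20$ when $\ell=1$. They are covered by $C\min(m,\ell^{-d})$ balls of radius $\ell$ centered at such points, and Theorem 1 applies to each ball. The remaining points are within $40\rho$ of an example. Hence $Z\cap Q$ is covered by
$$Cm+C\sum_\ell\min(m,\ell^{-d})\,\Omega(\rho/\ell)\le Cm\,\Omega(r)$$
balls of radius $\rho$. The last inequality follows by comparison with geometric series on both sides of $\ell=m^{-1/d}$.

(ii) Lemma 5 in Appendix 2 provides $b$ such that every cube $Q\in\mathscr Q_b$ with no example in its interior has a child of mass at most $\frac12b^{-d}\mu(Q)$. Put $\tau_0=d/(d+\nu)$. By strict concavity, the maximum of $\sum_i\pi_i^{\tau_0}$ over probability vectors of length $b^d$ with $\min_i\pi_i\le\frac12b^{-d}$ is less than $b^{d(1-\tau_0)}=b^{\nu\tau_0}$. By continuity there are $\tau\in(0,\tau_0)$ and $\vartheta<1$ such that all these cubes satisfy
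$$\sum_{Q'\text{ child of }Q}W(Q')^\tau\le\vartheta\,W(Q)^\tau .$$
Define $D<d$ by $\tau=D/(D+\nu)$. Each generation has at most $m$ exceptional cubes, and the masses of unit cubes decay exponentially. Summing over generations gives (7).

If $\mu(Q)\le\ell(Q)^D$, then $\mu(Q)\le W(Q)^\tau$. By (7) and the Borel–Cantelli lemma, $\mu$-almost every point lies in only finitely many such cubes. There are $O(\ell^{-D})$ other cubes of side $\ell$, which proves the dimension bound. The planar statement is Lemma 6. □

## 3 Sparse Support Constraint Machines

**Definition 1.** For a finite set $S\subset\mathbb R^d$, let $f_S$ minimize $J$ subject to $f\ge0$ on $S$ only. The *error with $N$ support constraints* is
$$e_N:=\inf_{|S|\le N}\|f_S-f^o\|.$$

By the classic representer theorem, $f_S$ is a kernel expansion with at most $m+|S|$ centers. The norm also controls its largest violation of the constraint on $\mathbb R^d$. The number $D^*$ in Table 1 is the infimum of the $D>0$ for which $e_N=O(N^{-1/2-\nu/D})$ for all examples and losses.

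**Theorem 3.** (NUMBER OF SUPPORT CONSTRAINTS).

*(i) For all examples and losses, $e_N=O(N^{-1/2-\nu/D})$, where*

- *$D=d-1$ if $1/2<\theta\le1$;*
- *$D=d-1$, with an additional factor $(\log N)^{\nu/(d-1)}$, if $\theta=1/2$;*
- *$D=d-2\theta$ if $0<\theta<1/2$;*
- *$D<d$ is the number in Theorem 2 (ii) if $\theta=0$;*
- *$D=d$ if $\theta>1$.*

*(ii) Let $D=d-1$ if $\theta\le1$, and $D=d$ otherwise. There is a fixed training set with quadratic loss for which every kernel expansion $f$ with $N\ge1$ arbitrary centers satisfies*
$$\|f-f^o\|\ge cN^{-1/2-\nu/D}.$$

*Proof.* (i) Let $S\subset Z$, and let $\mu_S\ge0$ be supported in $S$. Since $J(f_S)\le J(f^o)$ and $\int(f_S-f^o)\,d\mu_S\ge0$, inequality (2) gives
$$\|f_S-f^o\|\le2\|\mu-\mu_S\|_{-s}.\tag{8}$$
This settles the case $f^o\equiv0$. Otherwise we construct $\mu_S$ by the adaptive subdivision of Birman and Solomjak [6]. Use $b=2$ unless $\theta=0$.

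For small $\delta>0$, call $Q\in\mathscr Q_b$ *heavy* if $W(Q)>\delta$, and let $n(\delta)$ be the number of heavy cubes. Keep $O(\log^d(1/\delta))$ unit cubes that carry all of $\mu$ except a mass $\delta$. Subdivide heavy cubes until none is left. The resulting partition has $M\le C\log^d(1/\delta)+b^dn(\delta)$ cubes.

On each cube, Carathéodory's theorem gives a nonnegative measure with at most $C$ atoms in $Z\cap\overline Q$ and the same moments of degree less than $s$ as $\mu|_Q$. Let $\mu_S$ be the sum of these measures. The Bramble–Hilbert lemma, in its integer and fractional forms [11], and the Sobolev embedding give
$$\inf_{\deg P<s}\ \sup_Q|\varphi-P|\le C\ell(Q)^\nu|\varphi|_{H^s(Q)}.$$
The squares of these seminorms, over disjoint cubes, sum to at most $C\|\varphi\|^2$. By the Cauchy–Schwarz inequality,
$$|S|\le CM,\qquad\|\mu-\mu_S\|_{-s}\le C\delta\sqrt M.\tag{9}$$

It remains to count heavy cubes. Suppose that, within a unit cube of mass $a$, at most $K\ell^{-D}$ cubes of side $\ell$ meet $Z$. This unit cube contains at most
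$$\sum_\ell\min\big(K\ell^{-D},\,a\ell^\nu/\delta\big)\le CK^{\nu/(D+\nu)}(a/\delta)^{D/(D+\nu)}$$
heavy cubes. For $\theta>1$ the hypothesis holds trivially with $K=1$. For $0<\theta\le1$, $\theta\ne1/2$, Theorem 2 (i) gives it with constant $K$. For $\theta=1/2$ we may take $K=C\log(1/\delta)$, because heavy cubes have side at least $c\delta^{1/\nu}$.

Summing over unit cubes yields $n(\delta)\le CK^{\nu/(D+\nu)}\delta^{-D/(D+\nu)}$. For $\theta=0$ the same bound, with $K=1$, follows from (7). Choose $\delta$ so that the bound on $|S|$ is $N$, and apply (8) and (9).

(ii) Sections 4.1 and 4.2 construct training sets whose reactions have density bounded below on a $D$-dimensional flat disc that avoids the examples. Place $2N$ disjoint balls of radius $r=cN^{-1/D}$, free of examples, along this disc. At least $N$ of them contain no center of $f$. Let $\varphi\ge0$ be the sum of standard bumps of height one in $N$ such balls. Then
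$$\langle L(f^o-f),\varphi\rangle=\int\varphi\,d\mu\ge cNr^D\ge c .$$
Interpolation between integer Sobolev norms gives $\|\varphi\|\le C\sqrt N\,r^{-\nu}$, and the claim follows. □

## 4 Case Studies

The first two cases use Lemma 7 in Appendix 3. It states that if $e$ has small Sobolev norm, and satisfies $e\ge0$ and $e\,Le\le-ce$ in $B_2$, then $e=0$ in $B_1$.

### 4.1 A Reaction That Fills a Ball

Let $\theta>1$. Take a nonzero $f_0\in C_c^\infty$ with $f_0\ge0$ and $f_0=0$ on $B_3$. By (3), $Lf_0\ge c$ on $B_2$. Put
$$\mu_0:=1_{B_2}Lf_0,\qquad\alpha_0:=Lf_0-\mu_0 .$$
Then $f_0$ is the projection of $g*\alpha_0$ onto the nonnegative functions.

Riemann sums approximate $\alpha_0$ in $H^{-s}$ by finitely supported measures $\alpha$ with no atom in $B_2$. Let $f$ be the projection of $g*\alpha$, with reaction $\mu$. Projections are nonexpansive, so $e:=f-f_0$ has arbitrarily small norm. In $B_2$ we have $e=f\ge0$ and $e\,Le=-e\,Lf_0\le-ce$.

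Lemma 7 gives $f=0$ on $B_1$. Since $f\ge0$ and $f\not\equiv0$, formula (3) shows that $\mu=Lf$ has a positive continuous density on $B_1$. By Proposition 1, $f$ is the solution for a finite training set.

### 4.2 A Reaction That Fills a Piece of Hyperplane

Let $s\ge2$. Write $x=(x',t)$, $H=\{t=0\}$, and $H_\rho=H\cap\overline B_\rho$. Let $\Delta'$ be the Laplacian of $H$, and put $L'=(1-\Delta')^{s-1/2}$. These operators act on traces on $H$.

*Step 1: properties of the kernel.* The Fourier transform of (1) in $x'$ gives $L'g(\cdot,t)=c_0P_t$, where $c_0>0$ and
$$\widehat{P_t}(\xi')=\frac1{\Gamma(s-\frac12)}\int_0^\infty e^{-\tau}e^{-(1+|\xi'|^2)t^2/4\tau}\,\tau^{s-3/2}d\tau .$$
Thus $P_0=\delta$. For $t\ne0$, $P_t$ is a nonnegative function of integral at most one, jointly continuous in $(x',t)$.

Write $g(x)=G(|x|^2)$ and $q(x'):=-G'(|x'|^2)$. By (1), $G$ is convex and decreasing, so
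$$g(x',t)\ge g(x',0)-t^2q(x').\tag{10}$$
If $\nu>1$, then $q$ is bounded. Otherwise (1) shows that, as $x'\to0$, $q$ is asymptotic to a multiple of $|x'|^{2\nu-2}$, or of $\log(1/|x'|)$ when $\nu=1$, and that
$$-\Delta'g/q\longrightarrow2(d-1)-4(1-\nu)=4s-6\ge2 .$$
In all cases $q$ is locally integrable on $H$, and $\Delta'g$ has no atom at the origin. Hence, on bounded subsets of $H$,
$$\Delta'g\le C-q,\qquad q(x'/2)\le Cq(x').\tag{11}$$

*Step 2: a model solution.* Let $\mu_0$ be a measure on $H$ with a smooth nonnegative density, supported in $H_3$ and equal to $1$ on $H_2$. Put $w=g*\mu_0$, whose trace on $H$ is smooth. Let $\psi\ge0$ be smooth on $H$ with zero set $H_3$. Let $0\le\chi\le1$ be a radial cutoff equal to $1$ on $B_7$. Define
$$h_0:=\chi\cdot\big(\psi(x')-w(x',0)+At^2\big),\qquad f_0:=h_0+w .$$
For large $A$, inequality (10) shows that $f_0\ge0$, with zero set exactly $H_3$. Let $\Pi$ be the projection onto the functions that are nonnegative on $H\cup\{|x|\ge6\}$. Then $f_0=\Pi h_0$.

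*Step 3: finitely many examples.* Call a sequence of functions $\eta$, even in $t$, *negligible* if
$$\|\eta\|+\sup_{H_6}\big(|L'\eta|+|\Delta'\eta|\big)+\sup_{B_6\setminus H}\frac{|\eta(x',t)-\eta(x',0)|}{t^2}\longrightarrow0 .$$
We claim that there are finitely supported measures $\alpha$, even in $t$ and with no atom on $H$, such that $g*\alpha-h_0$ is negligible.

First restrict the Schwartz function $Lh_0$ to $\{|t|>\delta,\ |x|<1/\delta\}$. As $\delta\to0$, the discarded part $\beta$ tends to zero in every $L^p$, $p<\infty$. Since $2s>2$, it follows that $g*\beta\to0$ in $C^2$ and in $\mathscr F$. Moreover, Step 1 gives
$$|L'(g*\beta)|\le c_0\int\sup_{x'}|\beta(x',t)|\,dt\to0 .$$
So $g*\beta$ is negligible. Next, for fixed $\delta$, replace the retained part by symmetric Riemann sums. The error in the potential tends to zero in $\mathscr F$, hence uniformly, and in $C^2$ on $\overline B_6\cap\{|t|\le\delta/2\}$. Its image under $L'$ tends to zero on $H_6$ by the continuity of $P_t$. A diagonal choice proves the claim.

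Let $f=\Pi(g*\alpha)$ and $\mu=Lf-\alpha$. Both are even in $t$. We have $f\to f_0$ in $\mathscr F$ and $\mu\to\mu_0$ in $H^{-s}$. Since $f_0>0$ off $H_3$, eventually $\mu=\mu_1+\mu_2$, with $\mu_1$ supported in $H_4$ and $\mu_2$ supported outside $B_7$.

Multiplication by a cutoff shows that the mass of $\mu_1$ tends to that of $\mu_0$, and that $\mu_2\to0$ in $H^{-s}$. Thus $g*\mu_2$ tends to zero in $\mathscr F$, and in $C^\infty$ near $\overline B_6$. By (3), applied to $L'$, it is negligible. Consequently
$$f=h_0+g*\mu_1+\eta,\qquad\eta\text{ negligible}.\tag{12}$$

*Step 4: nonnegativity everywhere.* We adapt the potential estimate used for the biharmonic obstacle problem in [9, 12]. By (11) and (12), eventually
$$\Delta'f\le C_1-q*\mu_1\quad\text{in }H_6,$$
with $C_1$ independent of $A$. The function $q*\mu_1$ is lower semicontinuous. If it exceeded $C_1$ at a point of $\operatorname{supp}\mu_1$, then $f|_H$ would be strictly superharmonic near a minimum, which is impossible.

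For any $x'\in H_6$, let $x^*$ be a nearest point of $\operatorname{supp}\mu_1$. Then $|x^*-y|\le2|x'-y|$ for all $y$ in the support. Since $q$ is radially decreasing, (11) gives $q*\mu_1\le C_2$ on $H_6$, with $C_2$ independent of $A$. Take $A>C_2+1$ from the start. By (10) and (12), eventually
$$f(x',t)\ge f(x',0)+(A-C_2-1)t^2\ge0\quad\text{in }B_6 .$$
Hence $f\ge0$ everywhere, and $f$ is also the projection of $g*\alpha$ onto the nonnegative functions.

*Step 5: the density.* The trace $e=(f-f_0)|_H$ tends to zero in $H^{s-1/2}(H)$. On $H_2$ we have $e=f\ge0$ and
$$L'e=c_0(\mu_1-1)+L'\eta .$$
So eventually $e\,L'e\le-\frac12c_0e$ there. Lemma 7, applied on $H$, gives $e=0$ on $H_1$. By (3), $L'e\to0$ uniformly on $H_{1/2}$. Thus $\mu_1$ eventually has density at least $1/2$ on $H_{1/2}$. Proposition 1 supplies the training set, and the proof of Theorem 3 is complete.

### 4.3 Linear Inequalities and Logic Rules

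Consider $n$ tasks $f\in\mathscr F^n$, with regularizer $\frac12\sum_j\|f_j\|^2$ and a convex loss on finitely many examples. Impose finitely many constraints
$$a_i\cdot f(x)+b_i\ge0\qquad(x\in\mathbb R^d).$$
Feasibility requires $b_i\ge0$, because $f$ vanishes at infinity. The system may express ordered quantiles. It may also consist of $0\le f_j\le1$ and $f_{na}+f_{nn}-f_{ml}\le1$, the Łukasiewicz form of the document rule in [13].

**Corollary 1.** *If $1/2\le\theta\le1$, the support of $Lf^o$ has Hausdorff dimension at most $d-1$ for every such system.*

*Proof.* Restrict to the linear span of the feasible polyhedron and discard trivial constraints. We may then assume that the polyhedron has interior points and that all $a_i\ne0$.

Let $x_0\in\operatorname{supp}Lf^o$ be different from the examples, and let $I$ be the set of constraints active at $x_0$. Local variations show that $I\ne\emptyset$, and that $v\cdot Lf^o\ge0$ near $x_0$ whenever $a_i\cdot v\ge0$ for all $i\in I$.

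The convex hull of $\{a_i\}_{i\in I}$ misses the origin. Perturbing its point of least norm gives $v=\sum_{i\in I}c_ia_i$, with $c_i>0$ and $a_i\cdot v>0$ for all $i\in I$. Put
$$u:=\sum_{i\in I}c_i(a_i\cdot f^o+b_i)\ge0 .$$
All directions close to $v$ are admissible, and $L1=1$. Therefore $Lu\ge v\cdot Lf^o\ge c|Lf^o|$ near $x_0$.

If $u$ vanished near $x_0$, then (3) would give $Lu\le0$ there, contradicting $x_0\in\operatorname{supp}Lf^o$. So Theorem 1 bounds by $d-1$ the dimension of the zeros of $u$ near $x_0$. These zeros include all nearby points with active set $I$. For each of the finitely many $I$, countably many such neighborhoods suffice. □

## 5 Discussion

The dimensional collapse sought in [13] has a counterpart for hard nonnegativity. It occurs exactly when $\theta\le1$, which includes every Matérn regularizer that is a differential operator. For $1/2\le\theta\le1$, it removes exactly one input dimension in the worst case. A smoother kernel can lose this property. In the plane, the reaction of the Matérn-$3/2$ machine always has dimension at most one, while that of the Matérn-$5/2$ machine can fill a disc.

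Three points are not settled here. For $0\le\theta<1/2$, we prove that collapse occurs but do not determine $D^*$. The planar argument for $\theta=0$ uses harmonic measure, whose dimension can exceed $d-1$ in higher dimensions [19]. For $\theta=1/2$, we do not know whether the logarithm is needed. Finally, Theorem 3 shows that good support constraints exist, but it selects them from the reaction and does not bound the cost of finding them.

## Appendix 1

Constants here depend only on $d$ and $s$. Let $\theta\le1$, and let $u$ be normalized as in the proof of Theorem 1. Since the kernel (3) is nonpositive, the truncation $v:=u1_{B_5}$ satisfies
$$v\ge0,\qquad\int v=1,\qquad L_\varepsilon v\ge0\ \text{ in }B_5.\tag{13}$$

**Lemma 1.** *The first estimate in (4) holds for $0\le\theta\le1$, with $\gamma=\min(\nu,1/2)$. The second holds for $0<\theta\le1$.*

*Proof.* Take $\psi\in C_c^\infty$ equal to $1$ near the origin, and put $\widehat E=(1-\psi)(\varepsilon+|\xi|^2)^{-s}$. This is a symbol of order $-2s$, uniformly in $\varepsilon$. So $E$ is smooth and rapidly decreasing away from the origin, and its dyadic frequency pieces $E_i$, $i\ge0$, satisfy
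$$\|\nabla^jE_i\|_{L^1}\le C_j2^{i(j-2s)},\qquad\|\nabla^jE_i\|_{L^\infty}\le C_j2^{i(j-2\nu)}.$$

Let $\chi\ge0$ be a cutoff supported in $B_5$ and equal to $1$ on $B_4$. By (13), $\lambda:=\chi L_\varepsilon v$ is a nonnegative measure of mass $\int vL_\varepsilon\chi\le C$. For $x\in B_3$,
$$v(x)=E*\lambda(x)+\int v\,L_\varepsilon\big[(1-\chi)E(x-\cdot)\big]+\check\psi*v(x).$$
The bracket and its derivatives in $x$ are bounded in the Schwartz class. Hence the last two terms are bounded in every $C^j(B_3)$.

The $L^\infty$ bounds on $E_i$ give the Hölder estimate. The $L^1$ bounds are summable for $j\le4l$ when $\theta>0$. For $j=4l+1$ we may place one derivative on the mollifier, and obtain
$$\|\nabla^j(E*\lambda)_\rho\|_{L^1}\le C\sum_i2^{i(1-2\theta)}\min\big(1,(2^i\rho)^{-1}\big)\le C\rho^{d-1}\Omega(\rho).\qquad\square$$

The next lemma is a variant of Pizzetti's mean value formula.

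**Lemma 2.** *Let $s=k$ be an integer and $R\le8$. If $w\ge0$ is smooth on $\overline B(x,R)$, then*
$$\int_{B(x,R)}w\le C\sum_{j<k}|\Delta^jw(x)|+C\sup_{B(x,R)}\big((-1)^kL_\varepsilon w\big)_+ .$$

*Proof.* Let $\bar w(r)$ be the spherical mean of $w$ about $x$. The operator
$$\mathscr Ih(r):=\int_0^rt^{1-d}\int_0^t\tau^{d-1}h(\tau)\,d\tau\,dt$$
preserves order, and $\mathscr I\Delta h=h-h(0)$ for smooth radial $h$. We have $\Delta^kw=(-1)^kL_\varepsilon w+\sum_{j<k}a_j\Delta^jw$ with bounded coefficients $a_j$. Take spherical means and apply $\mathscr I^k$. If $K$ denotes the right-hand side of the lemma, we obtain
$$\bar w(r)\le CK+C\sum_{j=1}^k\mathscr I^j\bar w(r)\le CK+C\int_0^r\bar w .$$
Gronwall's inequality concludes the proof. □

**Lemma 3.** *Estimate (5) holds for $0<\theta\le1$.*

*Proof.* Fix $x\in B_2$. If $\theta=1$, then $k=2l+1$ is odd. Apply Lemma 2 to $u_\rho$ with $R=8$. Its last term vanishes and its left-hand side is at least $1$, which proves (5).

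Let $0<\theta<1$, and define
$$\Phi(z):=\int_z^\infty\frac{\zeta^{-\theta}}{1+\zeta}\,d\zeta .$$
The substitution $\tau=z/\zeta$ gives $\Phi(z/T)=z^{1-\theta}\int_0^T\tau^{\theta-1}(z+\tau)^{-1}d\tau$. Since $2l+1$ is odd, $z+\tau$ divides $z^{2l+1}+\tau^{2l+1}$. Integrating the quotient against $\tau^{\theta-1}d\tau$ yields
$$\sum_{j=0}^{2l}\frac{(-1)^jT^{s-j}}{s-j}\,z^j=z^s\,\Phi(z/T)+\int_0^T\frac{\tau^s}{z+\tau}\,d\tau .\tag{14}$$

We substitute $z=\varepsilon-\Delta$, apply (14) to $w:=v_\rho$, and evaluate at $x$. By (13), $w$ is a smooth probability density supported in $\overline B_6$. In $B_4$ it satisfies $L_\varepsilon w\ge0$ and $w=u_\rho$. Let $T\ge1$.

The kernel of $(\varepsilon+\tau-\Delta)^{-1}$ is positive. For $\tau\le1$ it dominates the kernel of $(2-\Delta)^{-1}$, which is bounded below on $B_8$. So the last term of (14) contributes at least a constant $c_2>0$, independent of $T$.

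For the middle term, note that $\zeta^{-\theta}/(1+\zeta)$ is the Laplace transform of
$$\beta(t)=\frac1{\Gamma(\theta)}\int_0^te^{\tau-t}\tau^{\theta-1}d\tau,\qquad0<\beta(t)\le C\min(t^\theta,t^{\theta-1}).$$
Hence $\Phi((\varepsilon-\Delta)/T)$ has the nonnegative integrable kernel
$$\Phi_T(y)=\int_0^\infty e^{-\varepsilon t}p_t(y)\,\beta(Tt)\,\frac{dt}t,\qquad|\nabla^j\Phi_T(y)|\le C_jT^{\theta-1}|y|^{2\theta-2-d-j}.$$
Let $0\le\chi\le1$ be a cutoff supported in $B_2$ and equal to $1$ on $B_1$. Then $(\chi\Phi_T)*L_\varepsilon w(x)\ge0$. All derivatives of $(1-\chi)\Phi_T$ have $L^1$ norm $O(T^{\theta-1})$, so $\|L_\varepsilon((1-\chi)\Phi_T)\|_\infty\le CT^{\theta-1}$. Since $\int w=1$, the middle term contributes at least $-CT^{\theta-1}$.

Fix $T$ so large that $CT^{\theta-1}\le c_2/2$. The left-hand side of (14) is then a differential operator of order $4l$, with bounded coefficients, whose value on $u_\rho$ at $x$ is at least $c_2/2$. □

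The last lemma follows the classical idea of counting zeros along lines; see, for instance, [20].

**Lemma 4.** *Let $w\ge0$ be smooth on $\overline B_2$, with $\max_{0\le j\le p}|\nabla^jw|\ge c$ everywhere. Then, with $C=C(d,p,c)$,*
$$\big|\{x\in B_2:|\nabla w|>Mw\}\big|\le\frac CM\Big(1+\sum_{j=1}^{p+1}\|\nabla^jw\|_{L^1(B_2)}\Big).$$

*Proof.* Chebyshev's inequality handles the points where $w\ge c$. At any other point of the set, $|\nabla^jw|\ge c$ for some $1\le j\le p$.

Fix a finite set of unit vectors on which no nonzero homogeneous polynomial of degree at most $p+1$ vanishes identically. Apply this to the product $e\mapsto\partial_ew\,\partial_e^jw$. By compactness of the sets of normalized factors, one of these vectors satisfies both
$$|\partial_ew|\ge c'|\nabla w|>c'Mw\qquad\text{and}\qquad|\partial_e^jw|\ge c'.\tag{15}$$
It therefore suffices to fix $e$ and $j$, and to estimate the set (15).

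Let $\phi$ be the restriction of $w$ to a chord parallel to $e$. Split the chord into at most $1+C\int|\phi^{(j+1)}|$ intervals on which $\phi^{(j)}$ oscillates by at most $c'/2$. On an interval that meets (15), $\phi^{(j)}$ has constant sign and its modulus varies by a factor of at most $2$. Let $F$ consist of the endpoints of this interval and the zeros of $\phi,\dots,\phi^{(j-1)}$ in it. By Rolle's theorem, $|F|\le2+j^2$.

We claim that $|\phi'(t)|\le C|\phi(t)|/\operatorname{dist}(t,F)$ on this interval. Suppose that $(t-a,t+a)$ avoids $F$, and that $A\le|\phi^{(i+1)}|\le KA$ on it. The function $\phi^{(i)}$ is monotone and has no zero there, so $|\phi^{(i)}|\ge Aa/2$ on the middle half. On that half,
$$|\phi^{(i+1)}/\phi^{(i)}|\le2K/a,$$
and $|\phi^{(i)}|$ varies by a factor of at most $e^{2K}$. Descending from $i=j-1$ to $i=0$ proves the claim.

Thus (15) occupies length at most $C/M$ in each interval. Summing over the intervals and integrating over the chords completes the proof. □

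## Appendix 2

Here $s=k$ is an even integer. The use of a uniform mass defect at every scale follows Bourgain's treatment of harmonic measure [8].

**Lemma 5.** *There is $b=b(d,k)$ such that every $Q\in\mathscr Q_b$ with no example in its interior has a child of mass at most $\frac12b^{-d}\mu(Q)$.*

*Proof.* Suppose that all children have larger mass. Rescale $Q$ to $[-20,20)^d$, and normalize so that $\mu(Q)=1$. The rescaled solution $u$ satisfies $L_\varepsilon u=\mu$ in $B_{20}$. For large $b$, we have $\mu(B_1)\ge c$, and every point of $B_2$ is within $C/b$ of a zero of $u$.

Apply Lemma 1 to $u$, and Lemma 2 to its mollification at radius $1$, with $x=0$ and $R=6$. This gives
$$\sup_{B_2}u\le Cb^{-\gamma}\int_{B_5}u\le Cb^{-\gamma}\Big(\sup_{B_1}u+1\Big).$$
So $\sup_{B_2}u\le Cb^{-\gamma}$ for large $b$. Testing the equation with a cutoff in $B_2$ gives $\mu(B_1)\le Cb^{-\gamma}$, a contradiction. □

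**Lemma 6.** *If $d=2$, the reaction is carried by a set of Hausdorff dimension at most one.*

*Proof.* The points at which $\mu(B(x,r))=O(r^{1+\delta})$ fails for every $\delta>0$ form a set of dimension at most one. So it suffices to prove $\mu(F)=0$ for each compact $F\subset Z$ that lies in a disc whose closure avoids the examples, and on which $\mu(B(x,r))\le Cr^{1+\delta}$ uniformly, with $0<\delta<1$. Note that $\mu|_F$ vanishes on sets of dimension at most one.

The singularity of $g$ is of the type $|x|^{2k-2}\log|x|$. For $x\in F$, split the integral defining $f^o(y)$ at distance $2|y-x|$ from $x$. This gives, uniformly in $x$,
$$f^o(y)=P_x(y)+O(|y-x|^{2k-1+\delta/2}),$$
where $P_x$ has degree at most $2k-1$ and is obtained by differentiation under the integral. By Whitney's extension theorem, the $P_x$ are the Taylor polynomials on $F$ of a $C^{2k-1}$ function. The points with $P_x\ne0$ are zeros of order at most $2k-1$ of this function. They lie on countably many $C^1$ curves, and so form a $\mu$-null set. We may therefore assume $P_x=0$ on $F$.

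Let $w$ be the upper semicontinuous representative of $-(1-\Delta)^{k-1}f^o$ in the disc. Then $(\Delta-1)w=\mu$, and $w=0$ on $F$. Suppose that $\mu(F)>0$. Then $F$ is not polar. Let $G_F$ be the Green's function of its exterior with pole at infinity, extended subharmonically to the plane, and let $\omega_F$ be the associated harmonic measure.

Off $F$, we have $(\Delta-1)G_F\le0$. The comparison principle therefore gives $w\le CG_F$ in the disc. Also, $G_F=0$ on $F$ outside a polar set. Hence, at $\mu$-almost every $x\in F$, Jensen's formula gives
$$\int_0^r\Big(\mu(B(x,t))+\int_{B(x,t)}w\Big)\frac{dt}t\le C\int_0^r\omega_F(B(x,t))\,\frac{dt}t .$$
Here $\int_{B(x,t)}w=o(t^2)$, while $\liminf_{t\to0}t^{-2}\mu(B(x,t))>0$ almost everywhere. So
$$\limsup_{t\to0}\frac{\omega_F(B(x,t))}{\mu(B(x,t))}>0$$
for $\mu$-almost every $x\in F$, and $\omega_F$ is not singular with respect to $\mu|_F$. But Jones and Wolff [15] proved that every planar harmonic measure is carried by a set of Hausdorff dimension at most one. This is a contradiction. □

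## Appendix 3

The following lemma is a nonlocal form of the energy method for compact supports; compare [5].

**Lemma 7.** *Let $D\ge1$ be an integer, $\sigma>D/2$, $\sigma\ge1$, and $c>0$. There is $\delta>0$ with the following property. Let $e\in H^\sigma(\mathbb R^D)$ satisfy $\|e\|_\sigma\le\delta$. Suppose that, in $B_2$, $e\ge0$, the distribution $(1-\Delta)^\sigma e$ is a measure, and $e\,(1-\Delta)^\sigma e\le-ce$. Then $e=0$ in $B_1$.*

*Proof.* Fix $x\in B_1$. For $r\le1/8$, put $e_r(y)=r^{-2\sigma}e(x+ry)$ and $A_r=(r^2-\Delta)^\sigma$. Then $e_rA_re_r\le-ce_r$ in $B_8$. Let $0\le\chi_1\le1$ be a cutoff equal to $1$ on $B_1$ and supported in $B_{3/2}$, and put $\chi_j=\chi_1(\cdot/j)$. Define
$$a(r):=\|\chi_4e_r\|_\sigma,\qquad T(r):=\int_{|y|>2}|e_r(y)|\,|y|^{-D-2\sigma}dy .$$

Let $(\phi,\tilde\phi)$ be $(\chi_1,\chi_2)$ or $(\chi_2,\chi_4)$. By (3), $|A_r((1-\tilde\phi)e_r)|\le CT(r)$ on the support of $\phi$. The symbol of $A_r$ has gradient $O((1+|\xi|)^{2\sigma-1})$, uniformly in $r$. So, by Peetre's and Young's inequalities, $[A_r,\phi]$ is uniformly bounded from $H^{\sigma-1}$ to $H^{-\sigma}$. Finally, Poincaré's inequality makes $A_r$ uniformly coercive in $H^\sigma$ on functions supported in $B_8$.

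Integrate the hypothesis against $\phi^2$ and use these three facts. As long as $T(r)$ is below a fixed positive threshold, the term $CT(r)\int\phi^2e_r$ can be absorbed, and
$$\|\phi e_r\|_\sigma^2+\int\phi^2e_r\le C\|\tilde\phi e_r\|_{\sigma-1}^2 .\tag{16}$$
With $\phi=\chi_2$, this and the Sobolev embedding give $\|\chi_2e_r\|_0^2\le Ca(r)^3$. By interpolation,
$$\|\chi_2e_r\|_{\sigma-1}\le\|\chi_2e_r\|_0^{1/\sigma}\|\chi_2e_r\|_\sigma^{1-1/\sigma}\le Ca(r)^{1+1/(2\sigma)}.$$
Now apply (16) with $\phi=\chi_1$ and rescale. Together with the definition of $T$, this yields
$$a(r/4)\le Ca(r)^{1+1/(2\sigma)},\qquad T(r/4)\le T(r)+Ca(r).$$

Initially, $a(1/8)+T(1/8)\le C\delta$. For small $\delta$, induction shows that $a$ is at least halved at each step and that $T$ stays below the threshold. Since $r^{-2\sigma}e(x)\le Ca(r)$, we conclude that $e(x)=0$. □
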